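\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools, amssymb, amsthm}
\usepackage[boxed,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\SetAlCapSkip{1em}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\DX}{D_{\mathcal{X}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\pr}{\mathbb{P}}
\DeclareMathOperator{\ex}{\mathbb{E}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
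\DeclareMathOperator{\exc}{exc}
\DeclareMathOperator{\Bad}{Bad}
\DeclarePairedDelimiter{\inn}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\|}{\|}

\title{Learning and Certifying Halfspaces\\ When Only a Small Part of the Data Is Log-Concave}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a polynomial-time algorithm for learning halfspaces with adversarial label noise that places no condition on the shape of the input distribution. It outputs one halfspace whose mistakes have mass $O(\opt+\eps)$ inside \emph{every} log-concave subpopulation. The subpopulation is unknown, may have any mean and covariance, and may be as small as a constant multiple of $\opt+\eps$. The remaining data are arbitrary. Earlier polynomial-time constant-factor guarantees required essentially the whole marginal to be well-behaved.

We use this algorithm to build a tester-learner whose assumptions are local. It certifies error $O(\opt+\eps)$, and it accepts whenever the marginal is log-concave and balanced on a band of mass $\Theta(\opt+\eps)$ around an optimal hyperplane and obeys a second-moment bound elsewhere. Gollakota, Klivans, Stavropoulos and Vasilyan showed that the main \emph{tests} can be confined to a band. Our result shows that the log-concavity \emph{assumption} can be confined there too.

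Both results rest on a worst-case geometric theorem. Given $n$ points, an unknown $g$ of which satisfy a dimension-free variance bound for quadratic forms, one can find a point of certified Tukey depth $\Omega(g)$ in time $\poly(n,d)$, however small $g/n$ is.
\end{abstract}

\section{Introduction}

Under standard hardness assumptions, halfspaces with adversarial label noise cannot be learned efficiently over arbitrary distributions, even weakly \cite{Dan16,Tie23}. Over a log-concave distribution they can be learned in polynomial time with error $O(\opt)+\eps$, where $\opt$ is the error of the best halfspace \cite{ABL17,DKTZ20,Zhe26}. Testable learning \cite{RV23} connects the two settings. A tester-learner may reject its input, but it must accept well-behaved inputs, and any hypothesis it outputs must be nearly optimal.

Gollakota, Klivans, Stavropoulos and Vasilyan \cite{GKSV23} gave a fully polynomial tester-learner for halfspaces. Their idea was to use the labels to find a candidate hyperplane and then to run the main tests in a thin band around it. This band holds only an $O(\opt+\eps)$ fraction of the data. Yet acceptance is guaranteed only when the entire marginal is well-behaved, because that is what ensures that a good candidate is found. If the data are nice in some places and not in others, the algorithm may reject and tell us nothing.

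This raises the question we study. \emph{How much of the data has to be well-behaved for efficient agnostic learning?} A part of mass below $\opt$ cannot help, since all its labels may be corrupted. We show that mass a constant factor above this threshold is already enough.

\paragraph{Our contributions}
All our results concern general halfspaces, which need not pass through the origin. Running times are polynomial in $d$, $1/\eps$ and the number $b$ of bits of precision (see Section~\ref{sec:prelim}).

\begin{theorem}[Formally stated as Theorem~\ref{thm:main}]\label{thm:main-intro}
There is a polynomial-time algorithm that, given samples from any distribution $D$ on $\R^d\times\{\pm1\}$, outputs a halfspace $h$ with the following property with high probability. For every decomposition $D=\alpha D_0+(1-\alpha)D_1$ in which $D_0$ has a log-concave marginal,
\[
\alpha\cdot\pr_{(x,y)\sim D_0}[h(x)\ne y]\le O(\opt+\eps).
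\]
\end{theorem}

The algorithm knows nothing about $\alpha$ or $D_0$, and $D_1$ is unrestricted. The bound is optimal up to a constant, since all the noise may lie in $D_0$. It is the bound one gets from empirical risk minimization, which is intractable. The theorem can also be read as a statement about covariate shift. On every log-concave test distribution whose density is at most $R$ times that of the training marginal, $h$ disagrees with an optimal halfspace with probability $O(R(\opt+\eps))$.

Next we turn accuracy on a small subpopulation into a certificate about the whole distribution.

\begin{theorem}[Formally stated as Theorem~\ref{thm:tester}]\label{thm:tester-intro}
There is a polynomial-time tester-learner for halfspaces with error $O(\opt+\eps)$ that accepts whenever the marginal is log-concave and balanced on a band of mass $\Theta(\opt+\eps)$ around an optimal hyperplane, and satisfies a second-moment bound outside that band.
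\end{theorem}

Outside the band the data may be discrete or heavy-tailed. The tester is not told where the band is or what its covariance is. The condition holds for every log-concave marginal, provided that each side of the optimal hyperplane has mass at least a constant multiple of $\opt+\eps$. Unlike the completeness condition of \cite{GKSV23}, it depends on the labels, because they determine which band matters.

The tool behind both theorems concerns Tukey depth. The depth of a point with respect to a finite set is the least number of elements of the set in a closed halfspace containing the point. We call a set $K$-regular if, after whitening, every quadratic form has variance at most $K$ times its squared Frobenius norm. A large sample from a log-concave distribution has a large $O(1)$-regular subset.

\begin{theorem}[Formally stated as Theorem~\ref{thm:deep}]\label{thm:deep-intro}
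Given $n$ points in $\R^d$ that contain an unknown $K$-regular subset of size $g$, one can find a point of depth $g/\poly(K)$, with a certificate of its depth, in randomized time $\poly(n,d)$.
\end{theorem}

The constants and the exponents of our polynomials are absolute but large. We have not tried to reduce them.

\paragraph{Our techniques}
A natural plan is to find the log-concave part and run a known learner on it. This appears to be intractable. Statistical query algorithms need superpolynomial time to recover a Gaussian component of subconstant weight and unknown covariance \cite{DKS17}. We never identify the component. We only use its existence to show that a certain random process reaches \emph{some} weighting of the data that passes a fourth-moment test. The mean of such a weighting is deep. A deep point among examples that share a label is a noise-free example, and noise-free examples are all that the ellipsoid method needs.

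\subsection{Related work}

Constant-factor agnostic learners are known for origin-centered halfspaces under isotropic log-concave and other well-behaved marginals \cite{ABL17,DKTZ20}, and for general halfspaces under the Gaussian \cite{DKS18a}. For general halfspaces under log-concave marginals, Diakonikolas, Kane and Ma \cite{DKM26} obtained $\widetilde O(\opt)+\eps$ in polynomial time, and Zheng \cite{Zhe26} obtained $O(\opt)+\eps$. The latter is the case $\alpha=1$ of Theorem~\ref{thm:main-intro}, although it needs no precision parameter. The partial learners of \cite{DKM26} handle data that form a small part of a log-concave distribution. We treat the opposite containment. The closest model to ours is the heavy contamination model of Klivans, Stavropoulos, Tian and Vasilyan \cite{KSTV25}, in which most of the training set is adversarial. Their algorithm applies to many concept classes, but it assumes a known clean marginal and takes time $d^{\poly(1/\eps)}$ for halfspaces.

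Tester-learners with error $O(\opt)+\eps$ for origin-centered halfspaces were given by \cite{GKSV23,DKK23} for the Gaussian, and by \cite{GKSV23b} for a broad family of marginals at once. For general halfspaces, polynomial-time tester-learners achieve $\widetilde O(\sqrt{\opt})+\eps$ for the Gaussian \cite{DKLZ24} and $\widetilde O(\opt)+\eps$ for a known log-concave marginal \cite{DKM26}. In all these works completeness is a global condition. Our final certificate follows their pattern of a fourth-moment test in a band and second-moment tests outside it.

List-decodable estimation \cite{CSV17} also deals with a majority of outliers. For an unknown covariance, Ivkov and Kothari \cite{IK22} obtain spectral guarantees in time $d^{\poly(1/\alpha)}$, and \cite{DKL23} obtain relative Frobenius error $\poly(1/\alpha)$ in polynomial time. Our procedure descends from filtering with quadratic forms \cite{DKK16} and from the multifilter \cite{DKS18b,DKL23}. The new difficulty is to lose only a constant factor, independent of $\alpha$. For arbitrary point sets, polynomial-time algorithms find points of depth $\Omega(n/d^2)$ \cite{CEM96} and $\Omega(n/d)$ \cite{Che24}. Deep points were used as correctly labeled examples in private learning \cite{BMNS19}. Averaging misclassified examples to remove noise goes back to \cite{BFKV98}, and learning from counterexamples by the ellipsoid method to \cite{MT94}.

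\subsection{Technical overview}

Fix a hidden regular set $G$. We keep weights on the points, whiten with respect to them, and compute the quadratic form $q$ of largest variance. If this variance is small, the weighted mean is deep and we stop. Otherwise a standard filter would reduce each weight in proportion to $q^2$. When $G$ is a small minority this can destroy $G$ in two ways. The mean of $q$ on $G$ may be large, and so may its variance on $G$, since $G$ can be much wider than the other points.

We deal with the mean by recording the filter's history. Each point receives the vector of its successive scores, and we run the filter until half the weight is gone. If the total variance of the scores on $G$ is small, the points of $G$ have nearly equal vectors, even if all of them were filtered out. The vectors of the whole set are dispersed. A random hyperplane therefore splits off a constant fraction of the weight while keeping nearly all of $G$ on one side.

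We deal with the variance by a potential function $\Psi$, which measures how much wider $G$ is than the current weighted set. The eigenvector equation for $q$ shows that whenever $q$ varies much on $G$, the filter shrinks the second moments in directions where $G$ is wide. This raises $\Psi$. A large $\Psi$ in turn forces a large top eigenvalue, which makes the step cheap for $G$. The total variance is then bounded by a convergent sum of the form $\sum \Delta\Psi/\Psi^2$.

Each split loses a small constant fraction of $G$, and up to $\Theta(\log n)$ splits are needed. To keep the losses from adding up, we only halve the weights on the rejected side, and we let all weights recover slowly. A counting argument shows that $G$ has nearly full weight in at least half the rounds. The total weight still decays exponentially, so the process must stop. All $O(\log n)$ random choices are favorable with inverse polynomial probability.

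For learning, note that the region where a candidate says $-1$ and an optimal halfspace says $+1$ is convex. If a log-concave subpopulation has mass $\gg\opt$ there, the misclassified positive examples contain a large regular set, and we obtain a noise-free counterexample. For testing, we apply Theorem~\ref{thm:main-intro} to the unknown band. This locates the band accurately enough for a convex program to certify that no halfspace does much better than ours.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation and setup}
Let $D$ be a distribution on $\R^d\times\{\pm1\}$ with marginal $\DX$. We always write $z=(x,1)\in\R^{d+1}$ and $z_i=(x_i,1)$. An affine function is $\ell(x)=\inn{w,z}$, and a halfspace is $\sign\ell$, with $\sign 0=1$. Put $\err(h)=\pr_D[h(x)\neq y]$, and let $\opt$ be the infimum of $\err$ over halfspaces. For a probability measure $\nu$, let $\norm{\ell}_\nu^2=\ex_\nu\ell^2$. For a symmetric matrix $X$, we write $X^\dagger$ for its pseudoinverse and $X_+$ for its positive part. The letters $c,C$ denote positive absolute constants that may change between uses.

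We count real arithmetic operations, including square roots, eigendecompositions and draws of Gaussian variables. As with linear programming in the noiseless case, the running time depends on a precision parameter. Call an integer $b\geq1$ \emph{admissible} if some unit vector $w^\circ$ satisfies
\begin{equation}\label{eq:precision}
\pr_D\big[y\inn{w^\circ,z}<2^{-b}\norm{z}\big]\le\opt+\eps .
\end{equation}
For every $D$ and $\eps>0$, all large $b$ are admissible. If the coordinates of $x$ are $L$-bit rationals, then some $b=\poly(d,L)$ is admissible, by the usual bound on solutions of linear systems.

\begin{definition}[Tester-learner, after \cite{RV23}]
A tester-learner with error $\psi$ for a family $\mathcal D$ of joint distributions draws samples from $D$ and either rejects, or accepts and outputs a hypothesis $h$. It must satisfy two conditions.
\begin{enumerate}[label=(\alph*)]
\item (Soundness.) For every $D$, the probability that it accepts and $\err(h)>\psi$ is at most $\delta$.
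\item (Completeness.) For every $D\in\mathcal D$, it accepts with probability at least $1-\delta$.
\end{enumerate}
\end{definition}

A finite measure $\nu$ is \emph{log-concave} if $\nu(\lambda A+(1-\lambda)A')\ge\nu(A)^\lambda\nu(A')^{1-\lambda}$ for all compact $A,A'$ and $\lambda\in(0,1)$. It may be supported on an affine subspace.

\begin{fact}\label{fact:lc}
Let $\nu$ be a log-concave probability measure on $\R^d$.
\begin{enumerate}[label=(\alph*)]
\item Affine images of $\nu$ and restrictions of $\nu$ to convex sets are log-concave.
\item For affine $\ell$ and $s>0$, we have $\nu(|\ell|<s\norm{\ell}_\nu)\le Cs$ and $\nu(|\ell|>s\norm{\ell}_\nu)\le Ce^{-cs}$.
\item If $d=2$ and $\nu$ is isotropic, its density is at most $Ce^{-c\norm{x}}$.
\item If $\nu$ is isotropic, then $\var_\nu(x^\top Ax)\le 8\norm{A}_F^2$ for every symmetric $A$.
\end{enumerate}
\end{fact}
Parts (a)--(c) are standard; see \cite{LV07,CW01}. Part (d) is due to Letwin \cite[Theorem 1.2]{Let26}. We only need it with some absolute constant, so the Kannan--Lov\'asz--Simonovits inequality \cite{BKL26} would serve as well.

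\section{Testing properties of weighted samples}\label{sec:testing}

We use two properties. The first is what we assume of the hidden set. The second is what we certify about the weights we output.

\begin{definition}[Regularity]
Let $K\ge1$. A distribution of $z$ with finite fourth moments and $\Sigma=\ex zz^\top$ is \emph{$K$-regular} if $\var(z^\top Az)\le K\tr(\Sigma A\Sigma A)$ for every symmetric $A$. A set of indices $G$ is $K$-regular if the uniform distribution on $(z_i)_{i\in G}$ is.
\end{definition}

Regularity is preserved by all linear maps of $z$. The next proposition is proved in Appendix~\ref{app:regular}.

\begin{proposition}\label{prop:regular}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $z$ is $K$-regular and $\pr[\mathcal E]\le 1/(8K)$, then $\ex[zz^\top\one_{\mathcal E^c}]\succeq\Sigma/2$.
\item There is an absolute constant $K_1$ such that the following holds. Let $Q\le2\nu$ be probability measures on $\R^d$ with $\nu$ log-concave. With probability at least $0.9$, a sample of $N\ge Cd^4$ points from $Q$ has a $K_1$-regular subset of size at least $N/2$.
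\end{enumerate}
\end{proposition}

Fix points $x_1,\dots,x_n$. For $p\in[0,1]^n$ write $\norm{\ell}_p^2=\sum_ip_i\ell(x_i)^2$ and $M_p=\sum_ip_iz_iz_i^\top$. These sums are not normalized.

\begin{definition}[Spread weights]
A nonzero $p\in[0,1]^n$ is \emph{$m$-spread} if $\sum_ip_i\ell(x_i)^4\le\norm{\ell}_p^4/m$ for every affine $\ell$.
\end{definition}

\begin{proposition}\label{prop:spread}
Let $p$ be $m$-spread. Then $\sum_ip_i\ge m$. If $y_1,\dots,y_n$ are signs and $y_i\ell(x_i)<0$ for at most $k$ indices, then
\begin{equation}\label{eq:spread}
\sum_ip_iy_i\ell(x_i)\ge(\sqrt m-2\sqrt k)\,\norm{\ell}_p .
\end{equation}
The mean $\bar x=\sum_ip_ix_i/\sum_ip_i$ has Tukey depth at least $m/4$.
\end{proposition}
\begin{proof}
For the first claim take $\ell=1$. H\"older's inequality gives $\norm{\ell}_p^6\le(\sum_ip_i|\ell(x_i)|)^2\sum_ip_i\ell(x_i)^4$, so $\sum_ip_i|\ell(x_i)|\ge\sqrt m\norm{\ell}_p$. By Cauchy--Schwarz, any $k$ terms of this sum total at most $\sqrt k\norm{\ell}_p$. This proves \eqref{eq:spread}. If $\{\ell\le0\}$ contains fewer than $m/4$ points, then $\norm{\ell}_p>0$, and \eqref{eq:spread} with all $y_i=1$ gives $\ell(\bar x)>0$.
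\end{proof}

We certify spread weights by an eigenvalue computation. Let $W=\sum_ip_i$. Work in the range of $M_p$, and for $z_i$ in this range put $\hat z_i=M_p^{-1/2}z_i$, so that $\sum_ip_i\hat z_i\hat z_i^\top=I$. For symmetric $A$ define
\begin{equation}\label{eq:U}
q_A(i)=\inn{A,\hat z_i\hat z_i^\top-I/W},\qquad U(p)=\max_{\norm{A}_F=1}\sum_ip_i\,q_A(i)^2 .
\end{equation}
Note that $\sum_ip_iq_A(i)=0$.

\begin{proposition}\label{prop:test}
If $U(p)+1/W\le1/m$, then $p$ is $m$-spread. Moreover, for any nonzero $p$, a maximizer $A$ in \eqref{eq:U} satisfies
\begin{equation}\label{eq:eigen}
U(p)^2A^2\preceq\sum_ip_i\,q_A(i)^2\,\hat z_i\hat z_i^\top .
\end{equation}
\end{proposition}
\begin{proof}
For a unit vector $v$, taking $A=vv^\top$ gives $\sum_ip_i\inn{v,\hat z_i}^4\le U(p)+1/W$. This proves the first claim. A maximizer is an eigenvector, so $U(p)A=\sum_ip_iq_A(i)\hat z_i\hat z_i^\top$. For a unit vector $u$ and any $v$, Cauchy--Schwarz gives $U(p)\,u^\top Av\le(\sum_ip_iq_A(i)^2\inn{v,\hat z_i}^2)^{1/2}$. Maximize over $u$ and square.
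\end{proof}

\section{Finding deep points among a majority of outliers}\label{sec:deep}

\begin{theorem}[Deep Points]\label{thm:deep}
There is a randomized algorithm \textsc{Deep} that takes $x_1,\dots,x_n\in\R^d$ and $m>0$, runs in time $\poly(n,d)$, and either fails or returns an $m$-spread vector $p$. If the points contain a $K$-regular subset of size at least $C_*K^9m$, it returns such a vector with probability at least $0.9$. Here $C_*$ is an absolute constant, and the algorithm does not depend on $K$.
\end{theorem}

Trying $m=1,\dots,n$ and applying Proposition~\ref{prop:spread} gives Theorem~\ref{thm:deep-intro}. (If $g<C_*K^9$, any input point will do.)

The main subroutine is Algorithm~\ref{alg:embed}. Each point has a budget $\rho_i$, initially $1$, which it spends on the coordinates of a vector $\phi_i$. A point whose budget is exhausted is frozen, much as in partial coloring algorithms \cite{LM15}.

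\begin{algorithm}[h]
\caption{\textsc{Embed}}\label{alg:embed}
\KwIn{Points $x_1,\dots,x_n$, a number $m$, and weights $p\in(0,1]^n$ with $P=\sum_ip_i\ge4m$}
\KwOut{An $m$-spread vector, or vectors $\phi_1,\dots,\phi_n$}
Set $\rho_i^0=1$ for all $i$.\\
\For{$t=0,1,2,\dots$}{
Let $p_i^t=p_i\rho_i^t$ and $W_t=\sum_ip_i^t$. If $W_t<P/2$, return $\phi_1,\dots,\phi_n\in\R^t$.\\
Compute $U_t=U(p^t)$, a maximizer $A_t$, and $q_t=q_{A_t}$, as in \eqref{eq:U}.\\
If $U_t+1/W_t\le1/m$, return $p^t$.\\
Call $i$ active if $\rho_i^t>0$. Let $\lambda_t=\min\{\rho_i^t/q_t(i)^2: i\text{ active},\ q_t(i)\ne0\}$.\\
Set $\phi_i(t)=\sqrt{\lambda_t}\,q_t(i)$ for active $i$, and $\phi_i(t)=0$ for the others.\\
Set $\rho_i^{t+1}=\rho_i^t-\phi_i(t)^2$.
}
\end{algorithm}

In every completed step, $W_t\ge2m$ and hence $U_t>1/(2m)$. Thus $\lambda_t$ is well defined. Budgets stay nonnegative, so $\norm{\phi_i}\le1$. Each step freezes a point, so there are at most $n$ steps.

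In the next four lemmas we assume that \textsc{Embed} completes steps $0,\dots,T-1$ and then returns vectors. We first show that these vectors are dispersed.

\begin{lemma}\label{lem:dispersed}
We have $\sum_{t<T}\lambda_t\le2mP$ and $\sum_{i,j}p_ip_j\norm{\phi_i-\phi_j}^2\ge P^2/4$.
\end{lemma}
\begin{proof}
Since $p_i\ge p_i^t$, we have $W_t-W_{t+1}\ge\lambda_tU_t\ge\lambda_t/(2m)$. This gives the first claim. The quantity $\sum_ip_i(\rho_i^t)^2$ starts at $P$, ends below $P/2$, and drops by at most $2\lambda_tU_t$ in step $t$. Hence $\sum_t\lambda_tU_t\ge P/4$. As $q_t$ is centered with respect to $p^t$,
\[
\sum_{i,j}p_ip_j(\phi_i(t)-\phi_j(t))^2\ge\lambda_t\sum_{i,j\text{ active}}p_i^tp_j^t(q_t(i)-q_t(j))^2=2\lambda_tW_tU_t\ge P\lambda_tU_t .
\]
Summing over $t$ gives the second claim.
\end{proof}

Now let $G$ be a $K$-regular set of size $g$, and let $\gamma>0$. For Lemmas~\ref{lem:variance}--\ref{lem:cut} assume that
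\begin{equation}\label{eq:ready}
|\{i\in G:p_i<1\}|\le\frac{g}{16K},\qquad\gamma\le\frac1{16K},\qquad m\le\frac{\gamma^4g}{320K}.
\end{equation}
In particular $P\ge g/2\ge4m$. Call a time $t\le T$ \emph{healthy} if $p_i^t\ge\gamma$ for all but at most $g/(8K)$ indices of $G$. Time $0$ is healthy. Weights only decrease, so the healthy times form an initial segment. Let $\tau$ be the first time that is not healthy, or $\tau=T$ if there is none.

Put $a=\gamma g/2$ and $\Sigma=\frac1g\sum_{i\in G}z_iz_i^\top$. By Proposition~\ref{prop:regular}(a), $M_{p^t}\succeq a\Sigma$ at healthy times. So for $t<\tau$, all points of $G$ lie in the range of $M_{p^t}$. Thus $q_t$ is defined on all of $G$, including its frozen points. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:variance}
We have $\sum_{t<\tau}\lambda_t\var_G(q_t)\le\gamma^3$.
\end{lemma}
\begin{proof}
Let $\theta=2/P$. For $t<\tau$, whiten with respect to $p^t$ and define
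\[
B_t=\frac1g\sum_{i\in G}\hat z_i\hat z_i^\top,\qquad E_t=(B_t-\theta I)_+,\qquad\Psi_t=\norm{E_t}_F^2,\qquad\Delta_t=\lambda_t\sum_{i\text{ active}}p_i\,q_t(i)^2\,\hat z_i\hat z_i^\top .
\]
Then $B_t\preceq I/a$. In these coordinates $M_{p^{t+1}}=I-\Delta_t$. Together with \eqref{eq:eigen} and $p_i\ge p_i^t$, this gives
\begin{equation}\label{eq:Delta}
\lambda_tU_t^2A_t^2\preceq\Delta_t\preceq I .
\end{equation}
Let $\chi_t=\tr(E_t^2\Delta_t)\ge0$.

\emph{Step 1: the cost of one step.} By regularity and the bound $B_t^2\preceq2\theta^2I+2E_t^2$,
\[
\var_G(q_t)\le K\tr(B_tA_tB_tA_t)\le K\tr(B_t^2A_t^2)\le2K\theta^2+2K\tr(E_t^2A_t^2).
\]
So \eqref{eq:Delta} yields
\begin{equation}\label{eq:cost}
\lambda_t\var_G(q_t)\le2K\theta^2\lambda_t+2K\chi_t/U_t^2 .
\end{equation}

\emph{Step 2: a large potential forces a large eigenvalue.} Let $H=\{i\in G:p_i^t\ge\gamma\}$, so $|H|\ge g/2$. For any symmetric $A$ with $\norm{A}_F=1$,
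\[
|\ex_Hq_A|^2\le\ex_Hq_A^2\le U_t/a,\qquad|\ex_Hq_A-\ex_Gq_A|^2\le2\var_G(q_A)\le2K/a^2 .
\]
Also $\ex_Gq_A=\inn{A,B_t-I/W_t}$ and $1/W_t\le\theta$. Therefore
\[
\Psi_t\le\norm{B_t-I/W_t}_F^2\le2U_t/a+4K/a^2\le4U_t/a,
\]
where the last inequality uses $U_t>1/(2m)$ and $Km\le a/4$. With $\Psi_*=2/(am)$, we conclude that
\begin{equation}\label{eq:Ulower}
U_t\ge\tfrac a4\max(\Psi_t,\Psi_*).
\end{equation}

\emph{Step 3: the potential pays for $\chi_t$.} Since $\Delta_t\preceq I$, we have $\chi_t\le\Psi_t$. We claim also that
\begin{equation}\label{eq:growth}
\chi_t\le\Psi_{t+1}-\Psi_t\qquad\text{whenever }t+1<\tau .
\end{equation}
Let $N_t$ be the $g\times g$ matrix with entries $z_i^\top M_{p^t}^\dagger z_j/g$ for $i,j\in G$. These entries do not depend on the choice of coordinates, because the $z_i$ lie in the range of $M_{p^t}$. Let $Z$ have columns $\hat z_i/\sqrt g$, whitened at time $t$. Then $N_t=Z^\top Z$ and $B_t=ZZ^\top$ have the same nonzero eigenvalues. So $\Psi_t=f(N_t)$, where $f(N)=\norm{(N-\theta I)_+}_F^2$, and likewise $\Psi_{t+1}=f(N_{t+1})$.

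As time $t+1$ is healthy, the columns of $Z$ lie in the range of $I-\Delta_t$. On that range $(I-\Delta_t)^\dagger\succeq I+\Delta_t$. Hence
\[
N_{t+1}=Z^\top(I-\Delta_t)^\dagger Z\succeq N_t+Z^\top\Delta_tZ .
\]
The function $f$ is the squared distance to the convex set $\{N\preceq\theta I\}$. It is convex, with gradient $2(N-\theta I)_+\succeq0$. It follows that
\[
\Psi_{t+1}-\Psi_t\ge2\tr\big(Z(N_t-\theta I)_+Z^\top\Delta_t\big)=2\tr(B_tE_t\Delta_t)\ge2\chi_t,
\]
since $B_tE_t\succeq E_t^2$. This proves \eqref{eq:growth}.

\emph{Step 4: summation.} Let $S_t=\Psi_*+\sum_{s<t}\chi_s$. For $t<\tau$, Step 3 gives $S_t\le S_{t+1}\le\Psi_*+2\Psi_t\le3\max(\Psi_t,\Psi_*)$. By \eqref{eq:Ulower},
\[
\sum_{t<\tau}\frac{\chi_t}{U_t^2}\le\frac{144}{a^2}\sum_{t<\tau}\frac{S_{t+1}-S_t}{S_tS_{t+1}}\le\frac{144}{a^2\Psi_*}=\frac{72m}{a}.
\]
Now sum \eqref{eq:cost}, using Lemma~\ref{lem:dispersed} and $P\ge a$:
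\[
\sum_{t<\tau}\lambda_t\var_G(q_t)\le\frac{16Km}{P}+\frac{144Km}{a}\le\frac{320Km}{\gamma g}\le\gamma^3.\qedhere
\]
\end{proof}

The lemma says nothing about steps after time $\tau$. This is harmless. If there are such steps, most points of $G$ have little budget left to spend on them.

\begin{lemma}\label{lem:cluster}
There is $G'\subseteq G$ with $|G'|\ge(1-\gamma)g$ such that $\norm{\phi_i-\phi_j}\le6\sqrt\gamma$ for all $i,j\in G'$.
\end{lemma}
\begin{proof}
For $i\in G$ let $\psi_i=(\sqrt{\lambda_t}\,q_t(i))_{t<\tau}$, and let $\bar\psi$ be the average of these vectors. Put $G'=\{i\in G:\norm{\psi_i-\bar\psi}\le\gamma\}$. By Lemma~\ref{lem:variance} and Markov's inequality, $|G'|\ge(1-\gamma)g$.

Write $v_{<s}$ for a vector $v$ with its coordinates from $s$ onward set to zero. Let $s\le\tau$ be least such that $\norm{\bar\psi_{<s}}>1-2\gamma$, or let $s=\tau$ if there is no such index. Fix $i\in G'$. For $t<s$ we have $\norm{(\psi_i)_{<t}}\le1-\gamma$. By induction on $t$, the point $i$ is active at every step $t<s$, and so $(\phi_i)_{<s}=(\psi_i)_{<s}$.

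Suppose $\norm{\bar\psi_{<s}}>1-2\gamma$. Then $\norm{(\phi_i)_{<s}}\ge1-3\gamma$, so the other coordinates of $\phi_i$ have squared norm at most $6\gamma$. Thus $\norm{\phi_i-\bar\psi_{<s}}\le\gamma+\sqrt{6\gamma}\le3\sqrt\gamma$.

Otherwise $s=\tau$, and every $i\in G'$ has $\rho_i^\tau\ge1-(1-\gamma)^2\ge\gamma$. By \eqref{eq:ready}, time $\tau$ is healthy. Hence $\tau=T$, and $\norm{\phi_i-\bar\psi}\le\gamma$ for all $i\in G'$.
\end{proof}

We round the vectors with a random hyperplane, as in \cite{GW95}. Draw a standard Gaussian vector $\xi\in\R^{T+1}$ and let
\begin{equation}\label{eq:cut}
J=\{i:\inn{\xi,(\phi_i,1)}\ge0\}.
\end{equation}

\begin{lemma}\label{lem:cut}
With probability at least $1/400$, both $\sum_{i\notin J}p_i\ge P/200$ and $|G\setminus J|\le1000\sqrt\gamma\,g$.
\end{lemma}
\begin{proof}
The vectors $(\phi_i,1)$ have norm at most $\sqrt2$ and lie in a hyperplane at distance $1$ from the origin. So the angle between two of them lies between $\norm{\phi_i-\phi_j}/2$ and $\norm{\phi_i-\phi_j}$. The probability that the cut separates $i$ from $j$ is this angle divided by $\pi$. In particular it is at least $\norm{\phi_i-\phi_j}^2/(4\pi)$.

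Let $X\le1/2$ be the fraction of the weight $P$ on the lighter side. Lemma~\ref{lem:dispersed} gives $\ex[2X(1-X)]\ge1/(16\pi)$. Hence $\pr[X\ge1/200]\ge2(\frac1{32\pi}-\frac1{200})>0.009$.

Fix $j\in G'$. The expected fraction of $G$ separated from $j$ is at most $\gamma+6\sqrt\gamma/\pi\le3\sqrt\gamma$. This fraction exceeds $1000\sqrt\gamma$ with probability at most $0.003$. So with probability at least $0.006$, we have $X\ge1/200$ and the fraction is at most $1000\sqrt\gamma$. By the symmetry $\xi\mapsto-\xi$, we then have $j\in J$ with conditional probability $1/2$.
\end{proof}

\begin{algorithm}[h]
\caption{One trial of \textsc{Deep}}\label{alg:deep}
Set $p_i=1$ for all $i$, and let $\omega=1/1000$.\\
\For{$R=\lceil3000\log_2(2n)\rceil$ rounds}{
With probability $1/2$, \emph{rest}: set $J=\{1,\dots,n\}$.\\
Otherwise \emph{split}: if $\sum_ip_i<4m$, abandon the trial; else run \textsc{Embed}. If it returns an $m$-spread vector, return that vector. If not, draw $J$ as in \eqref{eq:cut}.\\
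For every $i$, set $p_i\leftarrow\min\{1,\ 2^{\omega-\one[i\notin J]}\,p_i\}$.
}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
\textsc{Deep} runs $3\cdot800^R=\poly(n)$ independent trials of Algorithm~\ref{alg:deep}. Any vector it returns is $m$-spread by Proposition~\ref{prop:test}. It suffices to show that a trial succeeds with probability at least $800^{-R}$.

Let $G$ be the promised set and $g$ its size. Put $\sqrt\gamma=1/(32\cdot10^6K)$. For large $C_*$, the last two conditions in \eqref{eq:ready} hold. Call a round \emph{ready} if the first condition holds at its start. Call a round \emph{lucky} in either of two cases:
\begin{itemize}
\item it is not ready, and it rests;
\item it is ready, it splits, and it either returns a vector or draws $J$ as in Lemma~\ref{lem:cut}.
\end{itemize}
Whatever the past, a round is lucky with probability at least $1/800$. We show that $R$ lucky rounds cannot pass without a return. Suppose they do.

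Say that $i$ is penalized in a round if $i\notin J$. The points of $G$ receive at most $1000\sqrt\gamma\,gR$ penalties in all. The debt $-\log_2p_i$ is always a nonnegative multiple of $\omega$. In a round that starts with positive debt, it changes by exactly $\one[i\notin J]-\omega$. In any other round it grows by at most $\one[i\notin J]$. So the number of rounds that start with $p_i<1$ is at most $1/\omega$ times the number of penalties of $i$. Summing over $G$, the number of rounds that are not ready is at most
\[
\frac{16K}{g}\cdot\frac{1000\sqrt\gamma\,gR}{\omega}=\frac R2 .
\]
A resting round multiplies the total weight by at most $2^\omega$. A ready round multiplies it by at most $2^\omega(1-1/400)\le2^{-2\omega}$. So the final total weight is at most $n2^{-\omega R/2}$.

On the other hand, some point of $G$ has at most $1000\sqrt\gamma R\le\omega R/32$ penalties, and its final weight is at least $2^{-\omega R/32}$. Thus $n\ge2^{15\omega R/32}\ge2n$, a contradiction.
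\end{proof}

\section{Learning halfspaces on every log-concave subpopulation}\label{sec:main}

The formal theorem also covers log-concave measures that are only approximately contained in the data. For a finite measure $\nu$ on $\R^d$, define its \emph{excess} to be $\exc(\nu)=\sup_A(\nu(A)-\DX(A))$. It is zero exactly when $\nu\le\DX$.

\begin{theorem}[Agnostic Learning on All Log-Concave Subpopulations]\label{thm:main}
Let $D$ be any distribution on $\R^d\times\{\pm1\}$, let $\eps,\delta\in(0,1/2)$, and let $b$ be admissible. Algorithm~\ref{alg:learn} uses $\poly(d,b,1/\eps,\log(1/\delta))$ samples and time, and outputs a halfspace $h$. With probability at least $1-\delta$, simultaneously for all finite log-concave measures $\nu$ and all halfspaces $f$,
\[
\nu(h\ne f)\le C\big(\err(f)+\exc(\nu)+\eps\big).
\]
\end{theorem}

To obtain Theorem~\ref{thm:main-intro}, let $\nu$ be $\alpha$ times the marginal of $D_0$, and choose $f$ with $\err(f)\le\opt+\eps$. Then $\alpha\pr_{D_0}[h(x)\ne y]\le\nu(h\ne f)+\err(f)=O(\opt+\eps)$.

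\begin{algorithm}[h]
\caption{Learner for halfspaces}\label{alg:learn}
\For{$\eta=\eps,2\eps,4\eps,\dots$}{
Start the ellipsoid method with the ball of radius $2$ about the origin in $\R^{d+1}$.\\
\For{$Cd^2b$ iterations}{
Let $w$ be the center of the ellipsoid, and let $h(x)=\sign\inn{w,z}$.\\
Draw $C\log(db/(\eps\delta))$ fresh samples, each of size $n=Cd^4\eps^{-2}\log(db/(\eps\delta))$.\\
For each sample and each label $y$, run \textsc{Deep} on $\{x_i:y_i=y\ne h(x_i)\}$ with $m=9\eta n$.\\
If all runs fail, output $h$ and stop.\\
Otherwise take a returned $p$ with its label $y$, and let $\bar z=\sum_ip_iz_i/\sum_ip_i$. Update the ellipsoid with the cut $\{v:y\inn{v-w,\bar z}\ge0\}$.
}
}
\end{algorithm}

No $m$-spread vector exists once $\eta>1/9$. So the algorithm always stops after $O(\log(1/\eps))$ values of $\eta$. We show that it stops early, and that it does not stop at a poor halfspace.

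\begin{lemma}\label{lem:stop}
With probability at least $1-\delta/2$, the algorithm stops with $\eta\le2(\opt+\eps)$.
\end{lemma}
\begin{proof}
Suppose it reaches the first $\eta\ge\opt+\eps$, and let $w^\circ$ be as in \eqref{eq:precision}. By Hoeffding's inequality and a union bound, we may assume that every sample has at most $2\eta n$ examples with $y_i\inn{w^\circ,z_i}<2^{-b}\norm{z_i}$. Any $v$ within distance $2^{-b}$ of $w^\circ$ has $y_i\inn{v,z_i}\ge0$ on all other examples. Since $3>2\sqrt2$, inequality \eqref{eq:spread} gives $y\inn{v,\bar z}\ge0$ for every cut.

Now $\bar z$ is an average of examples with label $y$ that $h$ misclassifies, so $y\inn{w,\bar z}\le0$. It is nonzero because its last coordinate is $1$. Hence every cut is a central cut that retains the ball of radius $2^{-b}$ about $w^\circ$. Each such cut multiplies the volume of the ellipsoid by at most $e^{-1/(2d+4)}$. So there are fewer than $Cd^2b$ cuts, and the algorithm stops at this $\eta$.
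\end{proof}

Let $D^y$ be the measure $A\mapsto D(A\times\{y\})$, and let $\wedge$ denote the minimum of two measures. Put $C'=72C_*K_1^9$. Call $h$ \emph{$\eta$-refutable} if there are a label $y$ and a log-concave measure $\mu$, concentrated on $\{h\ne y\}$, such that $\mu$ has mass at least $C'\eta$ and $\mu\wedge D^y$ has at least half the mass of $\mu$.

\begin{lemma}\label{lem:refute}
With probability at least $1-\delta/2$, the output is not $\eta$-refutable for the final value of $\eta$.
\end{lemma}
\begin{proof}
Condition on the past, and suppose that the current $h$ is $\eta$-refutable. Fix one witness $(y,\mu)$ before the fresh samples are drawn. Write $\mu\wedge D^y=\pi Q$ for a probability measure $Q$. Then $\pi\ge C'\eta/2$, and $Q$ is at most twice the normalization of $\mu$.

An example from $D$ can be generated so that with probability $\pi$ it is drawn from $Q$ and labeled $y$. All such examples are misclassified by $h$. With probability at least $0.9$, a sample has at least $\pi n/2$ of them. By Proposition~\ref{prop:regular}(b), with probability at least $0.9$ they then include a $K_1$-regular set of size at least $\pi n/4\ge C_*K_1^9m$. By Theorem~\ref{thm:deep}, each sample thus produces a cut with probability at least $1/2$. The samples are independent, and a union bound over all iterations finishes the proof.
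\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the conclusions of both lemmas. Take any $\nu$, $f$ and label $y$. The set $V=\{f=y,\ h\ne y\}$ is convex, so the restriction $\mu$ of $\nu$ to $V$ is log-concave. Every example in $V$ with label $-y$ is a mistake of $f$. Hence $\mu\wedge D^y$ has mass at least $\nu(V)-\exc(\nu)-\err(f)$. As $h$ is not $\eta$-refutable,
\[
\nu(V)\le\max\{C'\eta,\ 2\exc(\nu)+2\err(f)\}.
\]
Sum over the two labels, and use $\eta\le2(\opt+\eps)\le2(\err(f)+\eps)$.
\end{proof}

\section{Testably learning halfspaces under local assumptions}\label{sec:tester}

In the following definition, the scale of $\ell^*$ sets the width of the band.

\begin{definition}[Local log-concavity]\label{def:local}
Let $\kappa\ge2$, let $\ell^*$ be affine, and let $B=\{|\ell^*|\le1\}$. The marginal $\DX$ is \emph{$(\alpha,\kappa)$-locally log-concave at $\ell^*$} if the following hold.
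\begin{enumerate}[label=(\roman*)]
\item $\DX(B)=\alpha$, and the conditional distribution $\nu=\DX(\cdot\mid B)$ is log-concave.
\item $\nu(\ell^*\ge1/2)\ge1/\kappa$ and $\nu(\ell^*\le-1/2)\ge1/\kappa$.
\item Every affine $\ell$ with $\norm{\ell}_\nu\le1$ satisfies
$\ex_{\DX}\big[(\ell/\ell^*)^2\,\one\{x\notin B,\ |\ell|>\kappa|\ell^*|\}\big]\le\kappa\alpha$.
\end{enumerate}
\end{definition}

The definition is invariant under invertible affine maps. Because of the noise, the band determines the hyperplane only up to a small tilt. Condition (iii) says that such a tilt affects few points outside the band.

For an example, write $x=(t,u)\in\R\times\R^{d-1}$ and $\ell^*=t/\sigma$. Let the band $|t|\le\sigma$ have mass $\Theta(\sigma)$, with $t$ uniform and $u$ an independent standard Gaussian there. Outside the band, assume only that $t$ has density $O(1)$ and that $\ex[uu^\top\mid t]\preceq O(1)\cdot I$. Then (iii) holds with $\kappa=O(1)$, because $\int_\sigma^\infty\sigma^2t^{-2}\,dt=\sigma$. Globally log-concave marginals also qualify, as we show in Appendix~\ref{app:global}.

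\begin{proposition}\label{prop:global}
There is an absolute constant $\kappa_0$ with the following property. If $\DX$ is log-concave and both $\{\ell>0\}$ and $\{\ell<0\}$ have mass at least $2\alpha>0$, then $\DX$ is $(\alpha,\kappa_0)$-locally log-concave at a positive multiple of $\ell$.
\end{proposition}

\begin{theorem}[Tester-Learner with Local Assumptions]\label{thm:tester}
For every $\kappa\ge2$ there are a constant $\Lambda$ and a tester-learner for halfspaces with error $O_\kappa(\opt+\eps)$ and complexity $\poly_\kappa(d,b,1/\eps,\log(1/\delta))$. It is sound for every $D$ and $b$. It is complete for all $D$ such that $b$ is admissible and $\DX$ is $(\alpha,\kappa)$-locally log-concave at some $\ell^*$ with
\[
\err(\sign\ell^*)\le\opt+\eps\qquad\text{and}\qquad\Lambda(\opt+\eps)\le\alpha\le2\Lambda(\opt+\eps).
\]
\end{theorem}

The tester-learner is Algorithm~\ref{alg:test}. Its constants $C_1,C_2,\lambda$ depend only on $\kappa$ and are fixed in the proof.

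\begin{algorithm}[h]
\caption{Tester-learner for halfspaces}\label{alg:test}
Run Algorithm~\ref{alg:learn} with failure probability $\delta/2$ to get $h=\sign\hat\ell$.\\
\For{each of $C\log(1/\delta)$ fresh samples of size $n=\poly_\kappa(d,1/\eps,\log(1/\delta))$}{
Let $m$ be the number of mistakes of $h$. If $m\le C_1\eps n$, accept and output $h$.\\
\For{each nonzero $\sigma$ of the form $2^{-j}|\hat\ell(x_i)|$ with $j\in\{0,1,2\}$}{
Let $T=\{|\hat\ell|\le\sigma\}$. Run \textsc{Deep} with parameter $m$ on the points in $T$ to get $p$. If it fails, go to the next $\sigma$.\\
Let $F=\{i:x_i\in T\text{ or }h(x_i)\ne y_i\}$ and $u_i=\sigma/\max(\sigma,|\hat\ell(x_i)|)$.\\
Maximize $\sum_{i\in F}t_i$, to within $1$, over $t\in[0,1]^F$ with $\sum_{i\in F}t_iu_i^2z_iz_i^\top\preceq C_2M_p$.\\
Let $H(\ell)=\sum_{i\in F}t_iu_i\max(0,-y_i\ell(x_i))-\lambda\sum_ip_iy_i\ell(x_i)$.\\
Estimate $\min\{H(\ell):\norm{\ell}_p\le1\}$ to within $\lambda\sqrt m/8$. If the estimate is at least $-\lambda\sqrt m/8$, accept and output $h$.
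}
}
Reject.
\end{algorithm}

In the first program we set $t_i=0$ for every $i$ with $u_i^2z_iz_i^\top\not\preceq C_2M_p$. The remaining feasible region contains a cube of side $1/n$. In the second program, $H$ is convex and $O_\kappa(\sqrt n)$-Lipschitz for $\norm{\cdot}_p$. So after whitening by $M_p$, the ellipsoid method solves both programs in polynomial time.

By VC theory, for large $n$ we may assume throughout that every sample satisfies the following.
\begin{equation}\label{eq:vc}
\parbox{0.85\textwidth}{Every event determined by the label and at most $30$ halfspaces has empirical frequency within $\eps/1000$ of its probability.}
\end{equation}

\begin{lemma}\label{lem:sound}
If Algorithm~\ref{alg:test} accepts, then $\err(h)\le O_\kappa(\opt+\eps)$.
\end{lemma}
\begin{proof}
This is clear if $m\le C_1\eps n$. Otherwise $H(\ell)\ge-\lambda\sqrt m/4$ whenever $\norm{\ell}_p\le1$. Take any halfspace, and let $k$ be its number of mistakes on the sample. After a tiny shift of its threshold and a rescaling, it is represented on the sample by an $\ell$ that vanishes at no sample point and has $\norm{\ell}_p=1$.

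By Cauchy--Schwarz and the constraint on $t$, the first sum in $H(\ell)$ is at most $\sqrt{C_2k}$. If $k\le m/16$, then \eqref{eq:spread} gives $H(\ell)\le\sqrt{C_2k}-\lambda\sqrt m/2$, and so $k\ge\lambda^2m/(16C_2)$. Thus every halfspace makes $\Omega_\kappa(m)$ mistakes, and \eqref{eq:vc} gives the claim.
\end{proof}

For completeness we need to pass from disagreement near the hyperplane to distance between parameters. The next lemma is a variant of a lemma of Zheng \cite{Zhe26}. We prove it in Appendix~\ref{app:angle}.

\begin{lemma}\label{lem:angle}
Assume (i) and (ii) of Definition~\ref{def:local}, and let $B'=\{|\ell^*|\le1/8\}$. There are $c_\kappa,C_\kappa>0$ such that $\nu(B')\ge c_\kappa$ and the following holds. If $\nu(B'\cap\{\sign\ell\ne\sign\ell^*\})\le\zeta\le c_\kappa$, then $\norm{a\ell-\ell^*}_\nu\le C_\kappa\zeta$ for some $a>0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tester}]
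Soundness is Lemma~\ref{lem:sound}. For completeness, put $\beta=\opt+\eps$ and $f=\sign\ell^*$. Apply Theorem~\ref{thm:main} to the measure $\alpha\nu\le\DX$. It shows that, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:band}
\DX(B\cap\{h\ne f\})\le C_0\beta
\end{equation}
for an absolute constant $C_0\ge2$. Given this, we show that each sample leads to acceptance with probability at least $1/2$. We take $\Lambda$ large in terms of $\kappa$, and choose $C_2$ and $\lambda$ afterwards.

\emph{Step 1: the hypothesis is close to $\ell^*$.} Let $\theta=C_\kappa C_0/\Lambda$, and call $\ell$ \emph{close} if $\norm{\ell-\ell^*}_\nu\le\theta$. By Lemma~\ref{lem:angle},
\begin{equation}\label{eq:close}
\DX(B'\cap\{\sign\ell\ne f\})\le C_0\beta\quad\Longrightarrow\quad\text{a positive multiple of $\ell$ is close.}
\end{equation}
The tests do not depend on the scale of $\hat\ell$, so we may assume that $\hat\ell$ is close.

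Put $L(x)=\max(1,|\ell^*(x)|)$ and $\Bad(\ell)=\{|\ell-\ell^*|>L/16\}$. For close $\ell$, apply Markov's inequality inside $B$, and apply (iii) to $(\ell-\ell^*)/\theta$ outside $B$. For large $\Lambda$ we have $1/(16\theta)\ge\kappa$, and we get
\begin{equation}\label{eq:bad}
\DX(\Bad(\ell))\le256\,\theta^2(1+\kappa)\alpha\le\beta/1000 .
\end{equation}
Outside $B\cup\Bad(\hat\ell)$ we have $h=f$. So $\err(h)\le(C_0+2)\beta$ and $m\le(C_0+3)\beta n$. If $\opt\le\eps$, the algorithm accepts at once, with $C_1=2(C_0+3)$. From now on assume $\opt\ge\beta/2$. Then $m\ge\beta n/3$.

\emph{Step 2: the weights $p$ recover the geometry of the band.} By (ii) and \eqref{eq:bad}, some sample point outside $\Bad(\hat\ell)$ has $|\ell^*|\in[1/2,1]$. So the algorithm tries some $\sigma\in[1/4,1/2]$. For this $\sigma$,
\[
B'\setminus\Bad(\hat\ell)\ \subseteq\ B\cap\{|\hat\ell|\le1/4\}\ \subseteq\ T\ \subseteq\ B\cup\Bad(\hat\ell).
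\]
The second set is convex, does not depend on the sample, and has mass at least $c_\kappa\alpha/2$. By Proposition~\ref{prop:regular}(b), with probability at least $0.8$ its sample points include a $K_1$-regular set of size at least $c_\kappa\alpha n/8$. This exceeds $C_*K_1^9m$ for large $\Lambda$. So with probability at least $0.7$, \textsc{Deep} returns an $m$-spread vector $p$.

By Fact~\ref{fact:lc}(b), there is $s=s(\Lambda)\in(0,1/16]$ such that for every $\ell$,
\begin{equation}\label{eq:small}
\DX(B\cap\{|\ell|<s\norm{\ell}_\nu\})\le\beta/1000 .
\end{equation}
We claim that every $\ell$ satisfies
\begin{equation}\label{eq:norms}
\tfrac14s^2\beta n\norm{\ell}_\nu^2\le\norm{\ell}_p^2\le4\alpha n\norm{\ell}_\nu^2 .
\end{equation}
The total weight of $p$ is at least $m\ge\beta n/3$. At most $\beta n/250$ sample points lie in $\Bad(\hat\ell)$ or in the set in \eqref{eq:small}. This gives the lower bound.

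At most $m/4$ sample points lie in $\Bad(\hat\ell)$. By Cauchy--Schwarz and the spread condition, they contribute at most half of $\norm{\ell}_p^2$. So $\norm{\ell}_p^2\le2\sum_{x_i\in B}\ell(x_i)^2$. Let $\Sigma_\nu=\ex_\nu zz^\top$. Chebyshev's inequality, in coordinates where $\Sigma_\nu=I$, shows that $\sum_{x_i\in B}z_iz_i^\top\preceq2\alpha n\Sigma_\nu$ with probability at least $0.99$. This gives the upper bound.

\emph{Step 3: the semidefinite program keeps almost all of $F$.} Define the random vector $\xi=z/L(x)$ if $x\in B$ or $h(x)\ne y$, and $\xi=0$ otherwise. Let $\ell=\inn{v,z}$ have $\norm{\ell}_\nu\le1$. Split the expectation according to whether $x\in B$ and whether $|\ell|\le\kappa|\ell^*|$. By (iii),
\[
\ex\inn{v,\xi}^2\le\alpha+\kappa^2\err(h)+\kappa\alpha\le3\kappa^2\alpha .
\]
Thus $\ex\xi\xi^\top\preceq3\kappa^2\alpha\Sigma_\nu$. Call an example \emph{long} if $\xi^\top\Sigma_\nu^\dagger\xi>6000\kappa^2\Lambda(d+1)$. By Markov's inequality, this has probability at most $\beta/1000$. By Chebyshev's inequality, with probability at least $0.99$ there are at most $\beta n/500$ long examples, and the others satisfy $\sum_i\xi_i\xi_i^\top\preceq4\kappa^2\alpha n\Sigma_\nu$.

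If $i\in F$ and $x_i\notin\Bad(\hat\ell)$, then $\xi_i=z_i/L(x_i)$ and $u_i\le1/L(x_i)$. Set $C_2=32\kappa^2\Lambda/s^2$. By \eqref{eq:norms}, the indicator vector of those $i\in F$ that are neither long nor in $\Bad(\hat\ell)$ is feasible. So the computed solution satisfies
\begin{equation}\label{eq:kept}
\sum_{i\in F}(1-t_i)\le\beta n/200 .
\end{equation}

\emph{Step 4: every halfspace makes many mistakes with a margin.} Let $\norm{\ell}_\nu>0$. We claim that at least $0.4\beta n$ indices $i\in F$ satisfy
\begin{equation}\label{eq:margin}
u_iy_i\ell(x_i)\le-s\norm{\ell}_\nu .
\end{equation}
Suppose first that $\DX(B'\cap\{\sign\ell\ne f\})>C_0\beta$. Then the mistakes of $\sign\ell$ in $B'$ have mass at least $\beta$. Discard those in $\Bad(\hat\ell)$ or in the set in \eqref{eq:small}. The rest lie in $T$, where $u_i=1$, so they satisfy \eqref{eq:margin}.

Otherwise, by \eqref{eq:close} we may rescale $\ell$ so that it is close, and then $\norm{\ell}_\nu\le2$. Its mistakes have mass at least $\opt\ge\beta/2$. Discard those in $\Bad(\ell)$, in $\Bad(\hat\ell)$, or in the set in \eqref{eq:small}. A remaining mistake in $T$ lies in $B$, and so satisfies \eqref{eq:margin}. At a remaining mistake outside $T$, we have $|\hat\ell|\ge L/4$ and $|\ell-\hat\ell|\le L/8$, so $\ell/\hat\ell\ge1/2$. It is then also a mistake of $h$, so it belongs to $F$. Moreover $u_iy_i\ell(x_i)\le-\sigma/2\le-1/8$, which implies \eqref{eq:margin}.

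In both cases we discarded mass at most $3\beta/1000$, and the claim follows from \eqref{eq:vc}.

By the claim and \eqref{eq:kept}, the first sum in $H(\ell)$ is at least $\frac14s\beta n\norm{\ell}_\nu$. This also holds trivially if $\norm{\ell}_\nu=0$. There are at most $2\alpha n$ sample points in $T$, so \eqref{eq:norms} gives
\[
\sum_ip_iy_i\ell(x_i)\le\sqrt{2\alpha n}\,\norm{\ell}_p\le6\Lambda\beta n\norm{\ell}_\nu .
\]
With $\lambda=s/(24\Lambda)$, we have $H(\ell)\ge0$ for every $\ell$, and the algorithm accepts.
\end{proof}

\begin{thebibliography}{GKSV23b}
\small
\bibitem[ABL17]{ABL17} P. Awasthi, M.-F. Balcan, and P. Long. The power of localization for efficiently learning linear separators with noise. \emph{J. ACM}, 2017.
\bibitem[BFKV98]{BFKV98} A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. \emph{Algorithmica}, 1998.
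\bibitem[BKL26]{BKL26} P. Bizeul, B. Klartag, and J. Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474, 2026.
\bibitem[BMNS19]{BMNS19} A. Beimel, S. Moran, K. Nissim, and U. Stemmer. Private center points and learning of halfspaces. In \emph{COLT}, 2019.
\bibitem[CEM+96]{CEM96} K. Clarkson, D. Eppstein, G. Miller, C. Sturtivant, and S.-H. Teng. Approximating center points with iterative Radon points. \emph{Int. J. Comput. Geom. Appl.}, 1996.
\bibitem[Che24]{Che24} Y. Cherapanamjeri. Computing approximate centerpoints in polynomial time. In \emph{FOCS}, 2024.
\bibitem[CSV17]{CSV17} M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In \emph{STOC}, 2017.
\bibitem[CW01]{CW01} A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 2001.
\bibitem[Dan16]{Dan16} A. Daniely. Complexity theoretic limitations on learning halfspaces. In \emph{STOC}, 2016.
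\bibitem[DKK+16]{DKK16} I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In \emph{FOCS}, 2016.
\bibitem[DKK+23]{DKK23} I. Diakonikolas, D. Kane, V. Kontonis, S. Liu, and N. Zarifis. Efficient testable learning of halfspaces with adversarial label noise. In \emph{NeurIPS}, 2023.
\bibitem[DKL+23]{DKL23} I. Diakonikolas, D. Kane, J. Lee, A. Pensia, and T. Pittas. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. In \emph{NeurIPS}, 2023.
\bibitem[DKLZ24]{DKLZ24} I. Diakonikolas, D. Kane, S. Liu, and N. Zarifis. Testable learning of general halfspaces with adversarial label noise. In \emph{COLT}, 2024.
\bibitem[DKM26]{DKM26} I. Diakonikolas, D. Kane, and M. Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
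\bibitem[DKS17]{DKS17} I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.
\bibitem[DKS18a]{DKS18a} I. Diakonikolas, D. Kane, and A. Stewart. Learning geometric concepts with nasty noise. In \emph{STOC}, 2018.
\bibitem[DKS18b]{DKS18b} I. Diakonikolas, D. Kane, and A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In \emph{STOC}, 2018.
\bibitem[DKTZ20]{DKTZ20} I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Non-convex SGD learns halfspaces with adversarial label noise. In \emph{NeurIPS}, 2020.
\bibitem[GKSV23a]{GKSV23} A. Gollakota, A. Klivans, K. Stavropoulos, and A. Vasilyan. An efficient tester-learner for halfspaces. arXiv:2302.14853, 2023.
\bibitem[GKSV23b]{GKSV23b} A. Gollakota, A. Klivans, K. Stavropoulos, and A. Vasilyan. Tester-learners for halfspaces: Universal algorithms. In \emph{NeurIPS}, 2023.
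\bibitem[GW95]{GW95} M. Goemans and D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. \emph{J. ACM}, 1995.
\bibitem[IK22]{IK22} M. Ivkov and P. Kothari. List-decodable covariance estimation. In \emph{STOC}, 2022.
\bibitem[KSTV25]{KSTV25} A. Klivans, K. Stavropoulos, K. Tian, and A. Vasilyan. The power of iterative filtering for supervised learning with (heavy) contamination. In \emph{NeurIPS}, 2025.
\bibitem[Let26]{Let26} B. Letwin. The KLS constant is $O(\log^{1/4}n)$. arXiv:2607.24164, 2026.
\bibitem[LM15]{LM15} S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.}, 2015.
\bibitem[LV07]{LV07} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures \& Algorithms}, 2007.
\bibitem[MT94]{MT94} W. Maass and G. Tur\'an. How fast can a threshold gate learn? In \emph{Computational Learning Theory and Natural Learning Systems}, 1994.
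\bibitem[RV23]{RV23} R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. In \emph{STOC}, 2023.
\bibitem[Tie23]{Tie23} S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. In \emph{COLT}, 2023.
\bibitem[Zhe26]{Zhe26} Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344, 2026.
\end{thebibliography}

\appendix

\section{Proofs for Sections~\ref{sec:testing} and~\ref{sec:tester}}

\subsection{Proof of Proposition~\ref{prop:regular}}\label{app:regular}

(a) Taking $A=vv^\top$ gives $\ex\inn{v,z}^4\le2K(v^\top\Sigma v)^2$. By Cauchy--Schwarz, $\ex[\inn{v,z}^2\one_{\mathcal E}]\le v^\top\Sigma v/2$.

(b) Under $\nu$, the vector $z$ is a linear image of $(x',1)$, where $x'$ is isotropic and log-concave, possibly in a lower dimension. By Fact~\ref{fact:lc}(d),
\[
\var(x'^\top A'x'+2\inn{v,x'})\le16\norm{A'}_F^2+8\norm{v}^2 .
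\]
So $z$ is $16$-regular under $\nu$. Since $Q\le2\nu$, variances under $Q$ are at most twice those under $\nu$, and Fact~\ref{fact:lc}(b) gives $\ex_Qzz^\top\succeq c\ex_\nu zz^\top$. The map $\Sigma\mapsto\tr(\Sigma A\Sigma A)$ is monotone on positive semidefinite matrices. Hence $Q$ is $K_0$-regular for an absolute constant $K_0$.

Choose coordinates on the span of the support so that $\ex_Qzz^\top=I$. The event $\mathcal E=\{\norm{z}^2>8K_0(d+1)\}$ has probability at most $1/(8K_0)$. Let $Q'$ be $Q$ conditioned on $\mathcal E^c$, with second-moment matrix $\Sigma'$. By (a), $\Sigma'\succeq I/2$. Also $\var_{Q'}(z^\top Az)\le\frac87K_0\norm{A}_F^2$.

Let $G$ be the set of sample points outside $\mathcal E$. With probability at least $0.99$, $|G|\ge N/2$. Given their number, these points are independent draws from $Q'$, each with $\norm{z}^2=O(d)$. We apply Chebyshev's inequality in the Frobenius norm, using $N\ge Cd^4$. With probability at least $0.95$, the empirical mean $\Sigma_G$ of $zz^\top$ is within $1/4$ of $\Sigma'$, and the empirical mean of $(zz^\top-\Sigma')^{\otimes2}$ is within $1/2$ of its expectation. Then $\Sigma_G\succeq I/4$, and
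\[
\var_G(z^\top Az)\le2K_0\norm{A}_F^2\le32K_0\tr(\Sigma_GA\Sigma_GA).
\]
Take $K_1=32K_0$. \qed

\subsection{Proof of Proposition~\ref{prop:global}}\label{app:global}

The law of $\ell(x)$ has a density. So we can choose a positive multiple $\ell^*$ of $\ell$ for which $B$ has mass exactly $\alpha$. Condition (i) follows from Fact~\ref{fact:lc}(a).

For (ii), let $a_j=\DX(j/2\le\ell^*\le(j+1)/2)$. This sequence is log-concave with no internal zeros, and $a_{-2}+a_{-1}+a_0+a_1=\alpha$. Suppose $a_1<\alpha/100$. Then one of $a_{-2},a_{-1},a_0$ exceeds $33a_1$, so $a_{j+1}\le a_j/3$ for all $j\ge1$. Hence $\DX(\ell^*>0)\le a_0+\frac32a_1<2\alpha$, a contradiction. The same argument applies to $a_{-2}$.

For (iii), let $\norm{\ell}_\nu\le1$. By (ii) and Markov's inequality, the set $A_0=\{-1\le\ell^*\le-1/2,\ |\ell|\le15\}$ has mass at least $\alpha/200$. For $r\ge1$ and $s>0$, let $A=\{r\le\ell^*\le2r,\ \ell\ge s\ell^*\}$ and $\lambda=1/(2r)$. Then
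\[
\lambda A+(1-\lambda)A_0\subseteq B\cap\{\ell\ge s/2-15\}.
\]
By Fact~\ref{fact:lc}(b), the right side has mass at most $C\alpha e^{-cs}$. Log-concavity of $\DX$ now gives
\[
\DX(A)\le\frac{\alpha}{200}\,\big(200Ce^{-cs}\big)^{2r}.
\]
Sum over $r=1,2,4,\dots$, and treat the other signs of $\ell$ and $\ell^*$ in the same way. For all $s$ above an absolute constant, we get $\DX(x\notin B,\ |\ell|\ge s|\ell^*|)\le C\alpha e^{-cs}$. Integrating this tail bound proves (iii) for a large absolute $\kappa_0$. \qed

\subsection{Proof of Lemma~\ref{lem:angle}}\label{app:angle}

Consider the joint law of $(\ell^*,\ell)$ under $\nu$. It is not a point mass, by (ii). If it is supported on a line, adjoin an independent Gaussian coordinate. After an affine change of variables, we may regard $\nu$ as an isotropic log-concave measure on $\R^2$, and $\ell,\ell^*$ as affine functions on $\R^2$. Below, all constants depend only on $\kappa$.

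By Fact~\ref{fact:lc}(c), there is a constant $t>0$ such that the convex set $S$ on which the density is at least $t$ has mass more than $1-1/\kappa$. The set $S$ lies in $\{|\ell^*|\le1\}$ and in a ball of constant radius about the origin, and its area is bounded below. So it contains a disc of constant radius. By (ii), it also contains a point with $\ell^*\ge1/2$ and a point with $\ell^*\le-1/2$.

Contract the disc toward one of these two points, by a factor in $[1/3,1]$, so that its center lies on the line $\ell^*=0$. It stays in $S$ by convexity. Then shrink it about its center by a factor of $8$. The resulting disc lies in $S\cap B'$ and has constant radius. In particular $\nu(B')\ge c_\kappa$.

The two halfspaces disagree on a part of this disc of area at most $\zeta/t$, and the line $\ell^*=0$ bisects the disc. For small $\zeta$, the function $\ell$ is therefore nonconstant. Comparing the areas of the two positive parts shows that the line $\ell=0$ passes within $O(\zeta)$ of the center. Translating it to the center changes the area of disagreement by $O(\zeta)$. So the oriented normals of the two lines make an angle $O(\zeta)$.

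Choose $a>0$ so that $\nabla(a\ell)$ and $\nabla\ell^*$ have the same length, which is at most $\norm{\ell^*}_\nu\le1$. Then $a\ell-\ell^*$ has gradient $O(\zeta)$, and its value at the center of the disc is $O(\zeta)$. The center has bounded norm and $\nu$ is isotropic, so $\norm{a\ell-\ell^*}_\nu=O(\zeta)$. \qed

\end{document}
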